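# Inference and Learning with Stable Conditional Independence of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditional independence (CI) statement is stable if it survives every enlargement of its conditioning set. We define a width for stable CI structures. For Markov networks it is equivalent to treewidth, but it stays bounded on many structures that have no small junction tree. Suppose that a measure on $n$ variables, each with at most $q$ values, satisfies some stable CI structure of width at most $s$. We show that every marginal probability can then be computed exactly from the marginals of order $4s$ with $(nq)^{O(s)}$ arithmetic operations, and that the measure can be estimated to constant accuracy from $(nq)^{O(s)}$ samples. Neither result needs positivity, faithfulness, or knowledge of the structure. For classes of structures closed under a squaring operation, bounded width is also necessary for marginals of bounded order to determine the measure. Finally, we consider structures in which dependence travels along paths of bounded length in a graph. A class of graphs admits polynomial-time learning for every length bound, with the graph unknown, if and only if it is nowhere dense.

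*Key words:* stable conditional independence, exact inference, learning, treewidth, nowhere dense graphs

## 1 Introduction

Probabilistic reasoning with many variables relies on conditional independence. A CI statement $I(A,B|C)$ says that the sets of variables $A$ and $B$ carry no information about each other once $C$ is observed. The statement is *stable* if it remains true whatever further variables are observed. This notion goes back to Matúš [1] and to de Waal and van der Gaag [2].

Niepert, Van Gucht, and Gyssens [3] proposed stable CI structures as a representation in their own right. They showed that these structures strictly generalize Markov networks, and that reasoning about them amounts to propositional satisfiability. They left open how to do the two things for which graphical models are used: probabilistic inference, and learning from data.

For Markov networks, the theory of exact inference is organized around treewidth. Small treewidth yields a junction tree [4], and under standard hypotheses no other property of the graph guarantees tractability [5]. Stable structures need a different approach, because their dependence relation is not transitive. Observing a set of variables need not split the others into independent components, so there may be nothing to arrange in a tree.

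In this paper, we define the *width* of an arbitrary stable CI structure and prove the following for measures on $n$ variables with at most $q$ values each.

1. One algorithm performs exact inference, with $(nq)^{O(s)}$ arithmetic operations, for every measure that satisfies some stable structure of width at most $s$. Its only information about the measure is the marginals of order $4s$ (Theorem 15).
2. For classes of structures closed under squaring, marginals of bounded order determine the models if and only if the width is bounded (Corollary 17).
3. The measures in (1) can be learned from polynomially many samples when $s$ is fixed (Theorem 19). Under a bound on a second parameter, the depth, of the structure and of one of its powers, learning takes polynomial time (Theorem 22). In both cases the structure is unknown.
4. Let dependence travel along paths with at most $r$ edges in a graph from a class $\mathcal G$. If $\mathcal G$ is nowhere dense [6], then for every fixed $r$ exact inference and learning are polynomial. Otherwise, for some $r$, no marginals of bounded order and no polynomial number of samples suffice (Theorem 25). Planar graphs and graphs of bounded degree are nowhere dense, and have unbounded treewidth.

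The inference algorithm rests on two facts. Bounded width gives a formula for the marginals of order $4s+1$ in terms of those of order $4s$. Stability keeps this formula valid after any observation. Conditioning a table of marginals on one observation costs one order, as is familiar from the rounding of Sherali–Adams relaxations, and the formula wins that order back.

The closest earlier learning results concern graphical models. Narasimhan and Bilmes [7] and Chechetka and Guestrin [8] treat bounded treewidth. Abbeel, Koller, and Ng [9] treat strictly positive factor graphs of bounded degree. Anandkumar et al. [10] use separators of short paths to recover Ising models with decaying correlations. We need none of these restrictions, but we do assume that the stable statements hold exactly.

## 2 Stable Conditional Independence

Throughout, $S$ is a set of $n\ge1$ random variables, each with at most $q\ge2$ values. We write unions by juxtaposition, and $a$ for $\{a\}$. The marginal of a measure $P$ on $U\subseteq S$ is $P_U$, with values $P(x_U)$. The *marginals of order $k$* are all $P_U$ with $|U|\le k$. For disjoint $A,B,C$, the measure $P$ satisfies $I(A,B|C)$ if $P(x_{ABC})P(x_C)=P(x_{AC})P(x_{BC})$ for all $x$.

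**Definition 1** *A* stable CI structure *is a set $\mathcal C$ of CI statements over $S$ that is closed under implication, relative to discrete measures, and under* strong union*, $I(A,B|C)\to I(A,B|CD)$. A* model *of $\mathcal C$ is a discrete measure that satisfies all statements in $\mathcal C$.*

A model may have zeros, and it may satisfy further statements.

### *2.1 Dependence Graphs*

**Definition 2** *A set $Y\subseteq S$* violates *$I(A,B|C)$ if it meets $A$ and $B$ and misses $C$. For a family $\mathcal H$ of subsets of $S$, let $\mathcal C[\mathcal H]$ be the set of statements that no member of $\mathcal H$ violates.*

The next result restates the lattice-inclusion theorem.

**Proposition 3** *The stable CI structures are exactly the sets $\mathcal C[\mathcal H]$.*

**Proof:** The complements of the sets violating a statement form its semi-lattice in the sense of [3]. Theorem 14 of [3] therefore says that a stable structure $\mathcal C$ implies a statement $c$ if and only if every set violating $c$ violates a member of $\mathcal C$. Hence $\mathcal C=\mathcal C[\mathcal H]$, where $\mathcal H$ consists of the sets that violate no member of $\mathcal C$.

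Conversely, give each $Y\in\mathcal H$ an independent fair bit, and let each variable be the tuple of bits of the sets containing it. This measure satisfies exactly the statements in $\mathcal C[\mathcal H]$. So $\mathcal C[\mathcal H]$ is closed under implication, and it is clearly closed under strong union. ∎

**Definition 4** *Let $\mathcal C$ be a stable CI structure and $R\subseteq S$. The* dependence graph *$D_R$ has vertex set $S-R$, and distinct $a,b$ are adjacent if $I(a,b|R)\notin\mathcal C$. The set $N_R(u)$ consists of $u$ and its neighbors in $D_R$.*

If $\mathcal C=\mathcal C[\mathcal H]$, then $a$ and $b$ are adjacent in $D_R$ exactly when some member of $\mathcal H$ contains both and misses $R$. Two consequences will be used freely.

- If $R\subseteq R'$, then $D_{R'}$ is a subgraph of $D_R$.
- $I(A,B|C)\in\mathcal C$ if and only if no edge of $D_C$ joins $A$ to $B$.

**Lemma 5** *Let $P$ be a model of a stable CI structure $\mathcal C$, and let $P(x_v)>0$. Then $P'=P(\cdot\,|\,x_v)$, viewed as a measure over $S$ in which $v$ is constant, is a model of $\mathcal C$.*

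**Proof:** If $I(A,B|C)\in\mathcal C$, then $I(A-v,B-v|Cv)\in\mathcal C$. So $P'$ satisfies $I(A-v,B-v|C-v)$. As $v$ is constant under $P'$, it satisfies $I(A,B|C)$. ∎

### *2.2 Powers and Networks of Finite Range*

**Definition 6** *For $j\ge1$, the* power *$\mathcal C^j$ of a stable CI structure $\mathcal C$ consists of the statements $I(A,B|C)$ for which $D_C$ has no path with at most $j$ edges from $A$ to $B$.*

If $\mathcal C=\mathcal C[\mathcal H]$, then $\mathcal C^j=\mathcal C[\mathcal H']$, where $\mathcal H'$ consists of the unions $Y_1\cup\dots\cup Y_i$ of $i\le j$ members of $\mathcal H$ in which consecutive members intersect. So $\mathcal C^j$ is a stable CI structure. Moreover, $(\mathcal C^i)^j=\mathcal C^{ij}$.

**Definition 7** *Let $G$ be a graph on $S$ and $r\ge1$. The structure $\mathcal C_r(G)$ of* range $r$ *consists of the statements $I(A,B|C)$ for which $C$ meets every path in $G$ with at most $r$ edges from $A$ to $B$.*

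This structure is $\mathcal C[\mathcal H]$ for the family of vertex sets of paths with at most $r$ edges, and $\mathcal C_r(G)^j=\mathcal C_{rj}(G)$. Without the length bound we obtain the structure $\mathcal C(G)$ of the Markov network $G$, which equals all its powers.

## 3 The Width of a Stable CI Structure

In this section, we extend the notion of a balanced separator from graphs to stable structures. Cliques of the dependence graph take the place of connected components. The empty set counts as a clique.

**Definition 8** *A set $R\subseteq S$* halves *$U\subseteq S$ if every clique of $D_R$ contained in $U$ has at most $|U|/2$ elements. The* width *of $\mathcal C$ is the least $s$ such that every $U\subseteq S$ is halved by a set of at most $s$ variables.*

The width is at least 1. If $R$ halves $U$, then so does every superset of $R$.

**Example 9** *For $\mathcal C(G)$, the cliques of $D_R$ are the subsets of the components of $G-R$. The width $s$ is thus the linkedness of $G$, and $s\le \mathrm{tw}(G)+1\le 2s$, where $\mathrm{tw}$ denotes treewidth [11].*

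**Example 10** *If $G$ has no triangle, then $\mathcal C_1(G)$ has width at most 2. Indeed, the empty set halves every $U$ with $|U|\ge4$, and a smaller $U$ is halved by at most two of its own elements.*

*Now take $G=K_{m,m}$ and the model with one shared bit per edge. Adjacent variables are dependent given any set of other variables. Every Markov network for this model therefore has treewidth at least $m$, and every Bayesian network for it has a node with at least $m/2$ parents.*

For longer ranges, let $\omega_r(G)$ be the largest number of disjoint connected subgraphs of $G$, each of radius at most $r$, that are pairwise joined by edges.

**Proposition 11** *The width of $\mathcal C_r(G)$ is at most $(5r+1)\,\omega_{5r+2}(G)^2$. In particular, it is $O(r)$ for planar $G$.*

**Proof:** Call $U$ *$(r,s)$-linked* if, whenever $|R|<s$, some connected subgraph of $G-R$ of radius at most $r$ contains more than half of $U$. Bousquet et al. [12, Theorem 4(ii),(iii)] prove that $s\le(5r+1)\,\omega_{5r+2}(G)^2$ whenever such a set exists. If $\mathcal C_r(G)$ has width $s$, then some $U$ is halved by no set of fewer than $s$ variables. A non-empty clique of $D_R$ lies in a ball of radius $r$ of $G-R$, so $U$ is $(r,s)$-linked. ∎

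## 4 Exact Inference

### *4.1 A Closure Formula for Marginals*

We combine Kirkwood's superposition approximation [13] with conditioning on a small set of variables, as in cutset conditioning [14]. We use the convention $0^{-1}=0$.

**Definition 12** *Let $P$ be a measure and $U,Z\subseteq S$. For $K\subseteq U-Z$, put*

$$\phi^Z_K(x)=\prod_{L\subseteq K}P(x_{LZ})^{(-1)^{|K|-|L|}},$$

*and define*

$$F^Z_U(x_U)=\sum_{x_{Z-U}}\ \prod_{\substack{K\subseteq U-Z\\ |K|\le |U|/2}}\phi^Z_K(x).$$

This expression makes no reference to a CI structure.

**Lemma 13** *If $P$ is a model of a stable CI structure in which $Z$ halves $U$, then $F_U^Z=P_U$.*

**Proof:** Fix $x_{UZ}$. Put $V=U-Z$, and $p(L)=P(x_{LZ})$ for $L\subseteq V$. It suffices to show that the product over $K$ equals $p(V)$. If distinct $a,b\in V$ are not adjacent in $D_Z$, then strong union gives

$$p(Lab)\,p(L)=p(La)\,p(Lb)\qquad\text{for all }L\subseteq V-ab.\tag{1}$$

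Suppose first that $p(K)=0$ for some clique $K\subseteq V$ of $D_Z$. Then $p(V)=0$. As $|K|\le|U|/2$, the product contains the factor $\phi_K^Z(x)=0$, so it vanishes too.

Suppose now that $p$ is positive on all cliques. By (1) and induction on size, it is positive on all subsets of $V$. Möbius inversion then gives $p(V)=\prod_{K\subseteq V}\phi^Z_K(x)$. If $K$ contains non-adjacent $a$ and $b$, we group the factors of $\phi^Z_K(x)$ into quadruples indexed by $L,La,Lb,Lab$, and (1) gives $\phi_K^Z(x)=1$. This applies to every $K$ with $|K|>|U|/2$, so these sets can be omitted. ∎

A halving set is not known in advance, but there is no need to find one.

**Theorem 14** *Let $P$ be a model of some stable CI structure of width at most $s$. Then, for all $U\subseteq S$ and all $x_U$,*

$$P(x_U)=\min_{|R|\le s}\ \max_{|R'|\le s}\ F_U^{RR'}(x_U).\tag{2}$$

**Proof:** Let $R^*$ halve $U$, with $|R^*|\le s$. By Lemma 13, $F_U^Z=P_U$ for every $Z\supseteq R^*$. For any $R$, the choice $R'=R^*$ shows that the maximum is at least $P(x_U)$. For $R=R^*$, every term of the maximum equals $P(x_U)$. ∎

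If $|U|=4s+1$, the right-hand side of (2) involves only sets $LZ$ with $|L|\le 2s$ and $|Z|\le2s$. So (2) expresses the marginals of order $4s+1$ in terms of those of order $4s$.

### *4.2 The Algorithm*

We now come to the main result on inference. An *operation* is an arithmetic operation on, or a comparison of, real numbers.

**Theorem 15** *Let $P$ be a model of some stable CI structure of width at most $s$. Given only $s$ and the marginals of $P$ of order $4s$, the function in Figure 1 computes $P(x_U)$, for any $U\subseteq S$ and any $x_U$, with $2^{O(s)}n^{6s+2}q^{6s+1}$ operations. Conditional probabilities can be computed, and exact samples drawn given any evidence of positive probability, within the same bound.*

```
probability (M : marginals of order 4s, U : set, x : values of U)

  p := 1
  for each v in U
    begin
      p := p · M(x_v)
      if p = 0 then return 0
      extend M to order 4s+1 by formula (2)
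      M := the marginals of order 4s conditioned on x_v
    end
  return p
```

Fig. 1. Exact inference from marginals of low order.

**Proof:** We show that, once the variables in $E\subseteq U$ have been processed, $p=P(x_E)$ and $M$ holds the marginals of order $4s$ of $P^E=P(\cdot\,|\,x_E)$. This is true for $E=\emptyset$.

Let $v$ be the next variable. The new value of $p$ is $P(x_E)P^E(x_v)=P(x_{Ev})$. If this is zero, then so is $P(x_U)$. Otherwise, note that $P^E$ is a model of the same structure as $P$, by Lemma 5. Theorem 14 therefore applies to $P^E$, and the extension of $M$ is correct. For $|T|\le4s$, the marginal of $P^{Ev}$ on $T$ is obtained by conditioning the marginal of $P^E$ on $Tv$. This restores the invariant.

One extension considers at most $n^{4s+1}$ sets, $(n+1)^{2s}$ pairs $(R,R')$, and $q^{6s+1}$ assignments. Each product has at most $3^{4s+1}$ factors. There are at most $n$ extensions, which gives the bound.

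A conditional probability is a quotient of two outputs. To sample, we first process the evidence. We then process the remaining variables, drawing each $x_v$ from the current marginal of $v$. ∎

In particular, two measures that each satisfy some structure of width at most $s$ are equal if their marginals of order $4s$ agree. The two structures may differ.

## 5 Necessity of Bounded Width

In this section, we show that large width allows information to be hidden from all marginals of low order. The first step follows the standard construction of a bramble from a linked set [11,12].

**Theorem 16** *If a stable CI structure $\mathcal C$ has width greater than $k$, then $\mathcal C^4$ has two models, on suitable finite domains, with disjoint supports and the same marginals of order $k$.*

**Proof:** Write $\mathcal C=\mathcal C[\mathcal H]$, and let $\mathcal R$ be the family of subsets of $S$ with at most $k$ elements. Some set $U$ is halved by no $R\in\mathcal R$. For each $R\in\mathcal R$, choose a clique $K_R\subseteq U$ of $D_R$ with $|K_R|>|U|/2$. For each pair in $K_R$, choose a member of $\mathcal H$ that contains the pair and misses $R$. Let $Y_R$ be the union of $K_R$ and the chosen members. Then $Y_R$ is non-empty and misses $R$.

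Suppose that a set $C$ misses both $Y_R$ and $Y_{R'}$, where possibly $R=R'$. Then $K_R$ and $K_{R'}$ are cliques of $D_C$. They share a vertex, since each contains more than half of $U$. Every vertex of $Y_R\cup Y_{R'}$ is equal or adjacent to a vertex of one of these cliques. Hence any two vertices of $Y_R\cup Y_{R'}$ are at distance at most 4 in $D_C$.

Now take bits $z_R$, for $R\in\mathcal R$, with an *arbitrary* joint distribution. Let each variable $v$ be the tuple $(z_R: v\in Y_R)$. Consider $I(A,B|C)\in\mathcal C^4$. By the previous paragraph, one of $A$ and $B$ is disjoint from all sets $Y_R$ that miss $C$. The value of that side is a function of the value of $C$, so the statement holds. We have thus obtained a model of $\mathcal C^4$.

For the first model, choose the bits uniformly subject to an even sum. For the second, choose them uniformly subject to an odd sum. The supports are disjoint, since every bit occurs in some variable. A set $R\in\mathcal R$ does not see the bit $z_R$, and the other bits are independent and fair in both models. So the marginals on $R$ agree. ∎

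Call a class $\mathcal K$ of stable CI structures *closed under squaring* if $\mathcal C^2\in\mathcal K$ whenever $\mathcal C\in\mathcal K$. Every class of Markov networks has this property.

**Corollary 17** *Let $\mathcal K$ be closed under squaring. Then the following statements are equivalent.*

*(a) The structures in $\mathcal K$ have bounded width.*

*(b) For some $k$, one algorithm computes any $P(x_U)$, for any model $P$ of any $\mathcal C\in\mathcal K$, from the marginals of order $k$ with $(nq)^{O(1)}$ operations.*

*(c) For some $k$, no $\mathcal C\in\mathcal K$ has two distinct models with the same marginals of order $k$.*

**Proof:** Theorem 15 shows that (a) implies (b), and (b) clearly implies (c). Since $\mathcal C^4\in\mathcal K$ for every $\mathcal C\in\mathcal K$, Theorem 16 shows that (c) implies (a). ∎

Theorem 16 fails with $\mathcal C$ in place of $\mathcal C^4$.

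**Example 18** *Take a set $U$ of $m$ variables and a further variable $t_{uv}$ for each pair in $U$. Let $\mathcal H$ consist of the triples $\{u,v,t_{uv}\}$. Then $D_R$ has a clique of size at least $m-|R|$ in $U$, so the width is at least $m/2$.*

*Yet marginals of order 2 determine every model. The variables $t_{uv}$ are mutually independent, both unconditionally and given any one $u\in U$. Given all of them, the variables in $U$ are mutually independent.*

## 6 Learning

An algorithm *learns* a family of measures with error $\varepsilon\in(0,1)$ if, given independent samples from any member $P$, it outputs with probability at least $2/3$ a measure $Q$ with $\|P-Q\|_1\le\varepsilon$. The domains of the variables are known to it.

### *6.1 The Number of Samples*

**Theorem 19** *The family of all measures that satisfy some stable CI structure of width at most $s$ can be learned with error $\varepsilon$ from $(nq)^{O(s)}\varepsilon^{-2}\log(2/\varepsilon)$ samples. The output belongs to the family. No bound on the running time is claimed.*

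**Proof:** We first record an inequality. If $P$ and $P'$ both satisfy $I(a,b|C)$, then

$$\|P_{abC}-P'_{abC}\|_1\le\|P_{bC}-P'_{bC}\|_1+2\,\|P_{aC}-P'_{aC}\|_1.\tag{3}$$

To see this, write $P(x_{abC})=P(x_{bC})P(x_a|x_C)$, choosing conditional distributions arbitrarily on null events. Replacing the first factor by $P'(x_{bC})$ costs $\|P_{bC}-P'_{bC}\|_1$. Replacing the second factor then costs

$$\sum_{x_{aC}}|P'(x_C)P(x_a|x_C)-P'(x_{aC})|\le\|P_C-P'_C\|_1+\|P_{aC}-P'_{aC}\|_1,$$

and the first term on the right is at most the second.

Given a structure of width at most $s$, choose for each set $T$ of size $2s+1$ a halving set $R_T$ with $|R_T|\le s$. Record $R_T$ and the subgraph of $D_{R_T}$ induced on $T-R_T$. Call the whole record a *type*. The logarithm of the number of types is $(nq)^{O(s)}$.

Let $P$ and $P'$ be models of structures of the same type. Let $\delta_m$ be the maximum of $\|P_U-P'_U\|_1$ over $|U|\le m$. We claim that $\delta_{m+1}\le3^{2s+1}\delta_m$ for $m\ge2s$.

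Let $|U|=m+1$, and choose $T\subseteq U$ of size $2s+1$. Put $Z=(U-T)R_T$, so that $|Z|\le m-s$. For $V\subseteq T-R_T$, let $\Delta(V)=\|P_{VZ}-P'_{VZ}\|_1$. If $V$ is a clique of the recorded graph, then $|V|\le s$, and hence $\Delta(V)\le\delta_m$. Otherwise, $V$ contains non-adjacent $a$ and $b$. Strong union and (3) then give $\Delta(V)\le\Delta(V-a)+2\Delta(V-b)$. By induction, $\Delta(V)\le3^{|V|}\delta_m$. Taking $V=T-R_T$ proves the claim, because then $U\subseteq VZ$.

It follows that $\|P-P'\|_1\le3^{(2s+1)n}\delta_{2s}$. Classify the measures in the family by their type and by their probabilities $P(x_T)$, $|T|\le2s$, rounded down to multiples of $\varepsilon q^{-2s}3^{-(2s+1)n}/4$. There are at most $(nq+1)^{2s}$ such probabilities. Each class has diameter at most $\varepsilon/4$, and the number $M$ of classes satisfies $\log M\le(nq)^{O(s)}\log(2/\varepsilon)$.

Choose one candidate from each class. From $O(\varepsilon^{-2}\log 2M)$ samples, Yatracos's minimum distance estimate selects, with probability at least $2/3$, a candidate whose error is at most three times the least error of a candidate, plus $\varepsilon/4$ [15, Chapters 6 and 7]. This is at most $\varepsilon$. ∎

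### *6.2 Certifying Stability by Tests of Low Order*

For efficient learning we use a second parameter. It is modeled on the splitter game of Grohe, Kreutzer, and Siebertz [16].

**Definition 20** *Let $\mathcal C$ be a stable CI structure. A pair $(U,R)$ of subsets of $S$ has* depth *0 if $U\subseteq R$. It has depth at most $d\ge1$ if for every $u\in U-R$ there is a $w\in S$, an* answer *to $u$, such that $(U\cap N_R(u),Rw)$ has depth at most $d-1$. The depth of $\mathcal C$ is that of $(S,\emptyset)$.*

Shrinking $U$ or enlarging $R$ does not increase the depth. This follows by induction on the depth, keeping the same answers.

Let $J(A,B|C)$ denote conditional mutual information under $P$, with natural logarithms. A stable statement stands for exponentially many ordinary ones. The next lemma shows that tests of bounded order control all of them, provided that the two variables are far apart in a graph built from those tests. For junction trees, bounds of a similar kind are due to Chechetka and Guestrin [8].

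**Lemma 21** *Let $P$ be a model of a stable CI structure of depth at most $d$. Let $R_0\subseteq S$, and let $\Gamma$ be a graph on $S-R_0$. Assume that $J(a,b|R_0Z)\le\tau$ for all distinct non-adjacent $a,b$ and all $Z\subseteq S-ab$ with $|Z|\le2d$. If $a$ and $b$ are at distance greater than $4^d$ in $\Gamma$, then*

$$J(a,b|R_0Z)\le(d+1)^2(n+1)^d\,\tau\qquad\text{for all }Z\subseteq S-ab.$$

**Proof:** All distances refer to $\Gamma$. For $0\le i\le d$, call a tuple $(A,B,E,Z)$ of disjoint subsets of $S-R_0$, with $A$ and $B$ non-empty, *$i$-admissible* if

- $|A|+|B|+|E|\le2+2(d-i)$;
- the distance between $A$ and $B$ exceeds $4^i$; and
- $(Z,R_0ABE)$ has depth at most $i$.

We show by induction on $i$ that every such tuple satisfies

$$J(A,B|R_0EZ)\le(d+1)^2(n+1)^i\tau.\tag{4}$$

The lemma follows, as $(a,b,\emptyset,Z-R_0)$ is $d$-admissible.

The chain rule splits $J(A,B|R_0E)$ into $|A||B|\le(d+1)^2$ terms. Each term concerns a non-adjacent pair, conditioned on $R_0$ and at most $2d$ other variables. Hence

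$$J(A,B|R_0E)\le(d+1)^2\tau.\tag{5}$$

If $i=0$, then $Z$ is empty, and (5) is the claim.

Let $i\ge1$. We add the elements of $Z$ to the conditioning set one at a time. Suppose that $X\subseteq Z$ has been added, and that $z$ is next. By the triangle inequality, $z$ is at distance greater than $2\cdot4^{i-1}$ from $A$ or from $B$. By symmetry, assume the latter. The chain rule gives

$$J(A,B|R_0EXz)\le J(Az,B|R_0EX)=J(A,B|R_0EX)+J(z,B|R_0EAX).$$

We bound the last term. Put $R=R_0ABE$ and $X'=X\cap N_R(z)$. No edge of $D_R$ joins $z$ to $X-X'$, so $J(z,X-X'|RX')=0$ by strong union. Therefore

$$J(z,B|R_0EAX)\le J(z,B(X-X')|R_0EAX')=J(z,B|R_0EAX').$$

The right-hand side is the quantity in (4) for the tuple $(z,B,EA,X')$. Let $w$ be an answer to $z$ for the pair $(Z,R)$. We modify the tuple as follows.

- If $w\in Rz$, we leave it unchanged.
- If $w\in X'$, we move $w$ from the fourth component to the third.
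- Otherwise, $w$ is at distance greater than $4^{i-1}$ from one of the first two components, and we add it to the other.

None of these changes decreases the mutual information. The first three components now hold at most two variables more than $ABE$, and together with $R_0$ they contain $Rw$. The first two are at distance greater than $4^{i-1}$. The fourth is contained in $Z\cap N_R(z)$. So the new tuple is $(i-1)$-admissible.

By induction, each of the at most $n$ additions increases the mutual information by at most $(d+1)^2(n+1)^{i-1}\tau$. Together with (5), this proves (4). ∎

### *6.3 Learning in Polynomial Time*

We write $\mathrm{KL}$ for the Kullback–Leibler divergence. By Pinsker's inequality [17], a bound on it yields a bound on the error.

**Theorem 22** *Let $P$ be a model of an unknown stable CI structure $\mathcal C$ such that $\mathcal C$ has depth at most $d$ and $\mathcal C^{4^d}$ has depth at most $h$. There is an algorithm that, given $d$, $h$, and $\varepsilon\in(0,1)$, uses $(nq)^{O(d+h)}\varepsilon^{-O(1)}$ samples and time, and achieves the following with probability at least $2/3$. For every requested $U\subseteq S$, including $U=S$, it returns a measure $Q_U$ with $\mathrm{KL}(P_U\|Q_U)\le\varepsilon$. This measure can be evaluated and sampled within the same time bound.*

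**Proof:** Put

$$k=h+2d+2,\qquad\tau=\frac{\varepsilon}{2(d+1)^2(n+1)^{d+h+2}},\qquad\xi=\Big(\frac{\tau}{12q^k}\Big)^2,$$

and let $\eta=(d+1)^2(n+1)^d\tau$.

*Estimation.* Draw $O(\xi^{-2}k\log(nq))$ samples. By Hoeffding's inequality, with probability at least $2/3$ every empirical probability $\tilde P(x_T)$ with $|T|\le k$ is within $\xi$ of $P(x_T)$. Assume this from now on.

For $t,t'\in[0,1]$ with $\theta=|t-t'|\le1/2$, we have $|t\ln t-t'\ln t'|\le\theta\ln(1/\theta)\le\sqrt\theta$ [17, proof of Theorem 17.3.3]. So the empirical value of each $J(a,b|Z)$ with $|Z|\le h+2d$ is within $4q^k\sqrt\xi=\tau/3$ of the true value.

For $|R|\le h$, let $\hat P_R$ be the measure proportional to $\tilde P(x_R)+\xi$. Then $\hat P_R\ge P_R/(1+q^h\xi)$, and hence $\mathrm{KL}(P_R\|\hat P_R)\le q^h\xi\le\tau$.

*Structure.* For $|R|\le h$, define a graph $\Gamma_R$ on $S-R$. Join $a$ and $b$ if the empirical value of $J(a,b|RZ)$ exceeds $\tau/2$ for some $Z\subseteq S-ab$ with $|Z|\le2d$. Then $\Gamma_R$ is a subgraph of $D_R$, and it satisfies the hypothesis of Lemma 21 with $R_0=R$. Let $B_R(u)$ be the ball of radius $4^d$ around $u$ in $\Gamma_R$. It has two properties:

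- (i) $B_R(u)$ is contained in the set $N_R(u)$ of the structure $\mathcal C^{4^d}$;
- (ii) $J(u,b|RZ)\le\eta$ for all $b\in S-R-B_R(u)$ and all $Z\subseteq S-ub$.

*Decomposition.* Fix a linear order on $S$. For a pair $(U,R)$ and $u\in U-R$, let $U_{<u}$ be the set of elements of $U-R$ that precede $u$, and put $V_u=U_{<u}\cap B_R(u)$.

Consider pairs with $|R|\le h-i$. Call $(U,R)$ *$i$-solvable* if $U\subseteq R$, or if $i\ge1$ and for every $u\in U-R$ there is a $w_u\in S$ such that $(V_uu,Rw_u)$ is $(i-1)$-solvable. By (i), the monotonicity of depth, and induction on $i$, a pair of depth at most $i$ in $\mathcal C^{4^d}$ is $i$-solvable. In particular, every $(U,\emptyset)$ is $h$-solvable. Solvability refers only to the known graphs $\Gamma_R$, so exhaustive search finds suitable $w_u$ at all levels in time $n^{O(h)}$.

*The output.* For each $i$-solvable pair in this recursion, we define a strictly positive measure $Q$ on $UR$. If $U\subseteq R$, then $Q=\hat P_R$. Otherwise,

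$$Q(x_{UR})=\hat P_R(x_R)\prod_{u\in U-R}Q^u(x_u\,|\,x_{V_uR}),$$

where $Q^u$ is the measure defined for $(V_uu,Rw_u)$. The output $Q_U$ is the measure defined for $(U,\emptyset)$.

Each conditional distribution requires at most $q^2$ evaluations of $Q^u$, since only $u$ and possibly $w_u$ are summed over. Evaluating $Q_U$ therefore takes $(nq)^{O(h)}$ operations. The same holds for sampling its variables in order.

*The error.* Let $\gamma_i$ be the largest value of $\mathrm{KL}(P_{UR}\|Q)$ at level $i$ of the recursion. Then $\gamma_0\le\tau$. By the chain rule and the monotonicity of $\mathrm{KL}$ under marginalization,

$$\mathrm{KL}(P_{UR}\|Q)\le\mathrm{KL}(P_R\|\hat P_R)+\sum_{u\in U-R}\Big(J(u,U_{<u}-V_u\,|\,V_uR)+\mathrm{KL}(P_{V_uuRw_u}\|Q^u)\Big).$$

By the chain rule and (ii), each mutual information here is at most $n\eta$. Thus $\gamma_i\le\tau+n^2\eta+n\gamma_{i-1}$, which gives $\gamma_h\le(n+1)^h(\tau+n^2\eta)\le\varepsilon$. ∎

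The algorithm also recovers CI information. For $|R|\le h$, it can list the statements $I(u,b|R)$ with $b\notin B_R(u)$. By (i), the list contains every statement of $\mathcal C^{4^d}$ about two variables given such an $R$. By (ii), each listed statement holds up to $\eta$ under every enlargement of its conditioning set.

## 7 Networks of Finite Range and Nowhere Dense Graphs

In this section, we determine exactly which classes of graphs make the structures $\mathcal C_r(G)$ tractable for all $r$.

**Definition 23** *A class $\mathcal G$ of finite graphs is* nowhere dense *[6] if, for every $r$, the numbers $\omega_r(G)$ with $G\in\mathcal G$ are bounded.*

The *$(\ell,m,r)$-splitter game* starts from a graph $G$. In each round, Connector picks a vertex of the current graph, and Splitter picks at most $m$ vertices in the ball of radius $r$ around it. The game continues on the subgraph induced by the rest of that ball. Splitter wins if the graph is empty after at most $\ell$ rounds. If $\mathcal G$ is nowhere dense, then for every $r$ there are $\ell,m\ge1$ such that Splitter wins on every $G\in\mathcal G$ [16, Theorem 4.2].

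**Lemma 24** *If Splitter wins the $(\ell,m,2r)$-game on $G$, then $\mathcal C_r(G)$ has depth at most $\ell m$.*

**Proof:** First, if $(U,Rw)$ has depth at most $t$, then $(U,R)$ has depth at most $t+1$, because $w$ is an answer to every $u$.

Let $H$ be an induced subgraph of $G$ from which Splitter wins within $i$ rounds. Suppose that $H$ contains every path of $G-R$ that has at most $r$ edges and both ends in $U$, including paths with a single vertex. We show by induction that $(U,R)$ has depth at most $im$. The lemma is the case $H=G$, $U=S$, $R=\emptyset$.

If $i=0$, then $H$ is empty, so $U\subseteq R$. Let $i\ge1$ and $u\in U-R$. Then $u$ is a vertex of $H$. Let Connector pick $u$, let $W$ be Splitter's reply, and let $H'$ be the resulting graph.

Put $U'=U\cap N_R(u)$. Every vertex of $U'$ is within distance $r$ of $u$ in $H$. A path of $G-RW$ with at most $r$ edges and both ends in $U'$ lies in $H$, stays within distance $2r$ of $u$ there, and misses $W$. Hence it lies in $H'$. By induction, $(U',RW)$ has depth at most $(i-1)m$.

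Choose any $w\in W$, or any $w\in S$ if $W$ is empty. By the first observation, $(U',Rw)$ has depth at most $im-1$. So $w$ is the required answer to $u$. ∎

**Theorem 25** *Let $\mathcal G$ be any class of finite graphs. Then the following statements are equivalent. In (b) to (e), $G$ ranges over $\mathcal G$, and the constants, polynomials, and algorithms may depend on $\mathcal G$ and $r$.*

*(a) $\mathcal G$ is nowhere dense.*

*(b) For every $r$, the models of $\mathcal C_r(G)$ are determined by their marginals of some fixed order.*

*(c) For every $r$, any probability $P(x_U)$ in a model of $\mathcal C_r(G)$ can be computed from the marginals of some fixed order with $(nq)^{O(1)}$ operations, without knowledge of $G$.*

*(d) For every $r$, the models of $\mathcal C_r(G)$ can be learned, given $G$, from a number of samples polynomial in $n$, $q$, and $1/\varepsilon$.*

*(e) For every $r$, the models of $\mathcal C_r(G)$ can be learned, without knowledge of $G$, in time polynomial in $n$, $q$, and $1/\varepsilon$. The output can be evaluated and sampled in polynomial time.*

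**Proof:** Assume (a). Proposition 11 and Theorem 15 give (c), and (c) implies (b). By Lemma 24, the structures $\mathcal C_r(G)$ have depth at most some $d$. By the same lemma, their powers $\mathcal C_r(G)^{4^d}=\mathcal C_{4^dr}(G)$ have depth at most some $h$. Theorem 22 now gives (e), and (e) implies (d).

Assume that (a) fails. Then there is a $\rho$ with the following property. For every $t\ge2$, some $G\in\mathcal G$ has disjoint connected subgraphs $Y_1,\dots,Y_t$ of radius at most $\rho$ that are pairwise joined by edges. Put $r=4\rho+1$.

Let $(z_1,\dots,z_t)$ have an arbitrary distribution on $\{0,\dots,q-1\}^t$. Give all variables in $Y_i$ the value $z_i$, and make the other variables constant. Consider $I(A,B|C)\in\mathcal C_r(G)$. If $A$ met some $Y_i$ and $B$ met some $Y_j$, both missing $C$, then a path with at most $r$ edges would join $A$ to $B$ and miss $C$. So the value of $A$ or the value of $B$ is a function of the value of $C$. The measure is therefore a model of $\mathcal C_r(G)$.

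For $q=2$, the uniform distributions on vectors of even and of odd sum give distinct models with the same marginals of order $t-1$. As $t$ is arbitrary, (b) fails.

Learning an arbitrary distribution on $q^t$ points with small constant error takes $\Omega(q^t)$ samples, by Assouad's lemma [15, Chapter 15]. Fix $G$ with $t$ larger than the degree of a proposed polynomial bound, and let $q$ grow. This shows that (d) fails. ∎

If $\mathcal G$ is closed under subgraphs and is not nowhere dense, the failure occurs already for binary variables. Each $Y_i$ can then be pruned to at most $1+(t-1)\rho$ vertices, and all other vertices can be deleted. This leaves $n=O(t^2)$ variables, so $2^{\Omega(\sqrt n)}$ samples are needed.

Figure 2 collects the results.

| **Property** | **Width at most $s$** | **Fixed range, nowhere dense class** | **Any other class, some range** |
|---|---|---|---|
| Order of marginals that determine a model | at most $4s$ | bounded | unbounded |
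| Exact inference from marginals of bounded order | $(nq)^{O(s)}$ operations | polynomial | impossible |
| Samples for small constant error | $(nq)^{O(s)}$ | polynomial | not polynomial |
| Learning in polynomial time | ? | Yes | No |

Fig. 2. Inference and learning for stable CI structures.

## 8 Discussion and Future Work

We showed that stable CI structures of bounded width support exact inference even when they admit no small junction tree or sparse Bayesian network. Marginals of low order serve as the representation, and the single formula (2) drives the computation. The structure is never consulted, so the coNP-completeness of its implication problem [3] plays no role. For classes closed under squaring, bounded width is exactly the condition under which such a representation exists. For networks of finite range, nowhere denseness is the boundary for both inference and learning, and the negative side needs no complexity assumption.

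Several limits remain. Theorem 15 counts operations on exact real numbers, and we have not shown that the algorithm is numerically stable. Accordingly, we do not know whether bounded width alone allows learning in polynomial time. Our lower bounds use measures with zeros, so strictly positive models may be tractable on larger classes. Finally, Example 18 shows that an individual structure of large width can still have simple models. It would be interesting to characterize, without passing to a power, the structures whose models are determined by marginals of a given order.
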